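\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\ang}{angle}

\title{Efficient Approximation Schemes for Maximizing Tracking Quality\\
with Arbitrarily Placed Cameras in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}
A camera reports only the direction in which it sees a target, so at least two cameras must cooperate to locate it. Their accuracy depends on where they stand. Suppose they are at distances $d_1$ and $d_2$ from the target, and their lines of sight meet at the \emph{tracking angle} $\theta$. In the plane, the area of the region in which the target may lie is proportional, to first order, to the \emph{uncertainty} $d_1d_2/\sin\theta$. When there are many targets and a camera can attend to only one, the targets compete for well placed cameras. Choosing the best allocation is the \emph{Focus of Attention} problem (FoA) of Isler et al.~\cite{ikst}.

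Approximation schemes for FoA have been known for cameras on a line. For unrestricted placements, the available algorithms ignore the geometry and lose a constant factor. We show that, in any fixed dimension, the standard measures of tracking quality listed below can be maximized to within any desired accuracy, wherever the cameras are. We also allow teams of any fixed size $k\ge2$. The problem is the following.

\smallskip\noindent
INPUT: A set $T$ of $n$ targets and a set $C$ of at least $kn$ cameras, all of them distinct rational points of $\R^d$.\\
FEASIBLE SOLUTION: Disjoint teams of $k$ cameras, one team per target.\\
MEASURE: For a target and a team, either (1) a \emph{quality}, such as the tracking angle, or (2) an \emph{error}, such as the uncertainty.\\
GOAL: (1) Maximize the sum of the qualities, or (2) minimize the sum of the errors.

\paragraph{Related Work.}
Isler et al.~\cite{ikst} proved that FoA is hard to approximate for abstract error functions. For cameras on a line they took the error to be the aspect ratio, which is the depth of the target divided by the distance between its two cameras. They obtained a $2$-approximation, and a PTAS for equally spaced cameras. They also obtained a $1.42$-approximation for the error $1/\sin\theta$ with equally spaced sensors on a circle. For general placements they proposed maximizing the number of targets tracked within a given error, and reduced this to set packing.

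Gfeller et al.~\cite{gmsvw} studied the tracking angle. They showed that the total deviation from $90^\circ$ has no multiplicative approximation unless $\mathrm P=\mathrm{NP}$. They also gave a $2$-approximation for maximizing the sum of the angles (MAXSUMOFANGLES) when the cameras are collinear and no tracking angle is obtuse. Our starting point is the work of Gibson, Kanade, Krohn and Varadarajan~\cite{gkkv}. They gave a quasi-polynomial time approximation scheme for MAXSUMOFANGLES under the same two assumptions, and another for the sum of aspect ratios on a line.

For general placements, Zhou and Tokekar~\cite{zt} analyze a greedy $3$-approximation for sensor pairs. Better ratios come from weighted $3$-set packing, beginning with the $2+\eps$ of Arkin and Hassin~\cite{ah}. The best we know of is the recent $3/2+\eps$ of Wang, Yu and Yu~\cite{wyy}, or $4/3+\eps$ for unit weights~\cite{cygan}. This approach cannot give an approximation scheme, since $3$-set packing is APX-hard, and the best achievable ratio grows linearly with the size of the sets unless $\mathrm{NP}\subseteq\mathrm{BPP}$~\cite{hm}. Among other geometric assignment problems, maximizing the total perimeter of triangles has a PTAS in fixed dimension~\cite{ckw}. There, triangles that are tiny compared with the instance contribute little. A tracking angle does not depend on scale, so in our problem all scales can matter at once.

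\paragraph{Our Contribution and Techniques.}
The dimension $d$ and the team size $k$ are fixed throughout. We call an algorithm \emph{efficient} if it is deterministic and runs in time $F(\eps)N^{O(1)}$, where $N$ is the input length, $F$ is computable, and the exponent does not depend on $\eps$. Our $F$ is very large, and we make no claim of practicality. We prove the following.
\begin{enumerate}
\item There is an efficient $(1-\eps)$-approximation for maximizing the sum of any nonnegative concave function of the tracking angle, given the ability to evaluate it. This covers $\theta$, $\sin\theta$, and $90^\circ$ minus the deviation from $90^\circ$. The same holds for the reciprocal of the uncertainty, and for the determinant of the Fisher information of a team of $k$ cameras (Theorem~\ref{thm:max}). In particular, MAXSUMOFANGLES has a polynomial time scheme with neither assumption of~\cite{gkkv}.
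\item For the uncertainty, $1/\sin\theta$ and the aspect ratio, we can efficiently serve all but $\eps n$ targets with total error at most $1+\eps$ times the optimum for serving all of them. For the counting problem of~\cite{ikst}, we obtain $1-\eps$ times the optimal number of targets if the error bound is relaxed by a factor $1+\eps$ (Theorem~\ref{thm:min}).
\item Unless $\mathrm P=\mathrm{NP}$, the three angle objectives named in item 1 have no fully polynomial scheme. If every target must be served, the total uncertainty cannot be approximated within $2^n$, even for collinear cameras (Theorem~\ref{thm:hard}). So for this error, leaving out targets in item 2 is necessary.
\end{enumerate}
Since item 2 leaves out targets, it does not subsume the scheme of~\cite{gkkv} for aspect ratios.

Both algorithmic results follow from Theorem~\ref{thm:main}, in which the possible teams have \emph{arbitrary} weights. This is a general set packing problem. We show that it has an approximation scheme once a team may be replaced by another with nearly the same lines of sight and with a score that is almost as large.

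The scheme of~\cite{gkkv} forms buckets of cameras around a single point of the line that all optimal pairs straddle, and guesses how many pairs join any two buckets. In general position there is no such point, and there are too many buckets to guess. Two lemmas take the place of this structure. The first divides space into regions with a bounded number of points each, so that from outside its region a camera is just one member of a group, and the groups are large on average. The second shows that cameras of a group can be exchanged with small \emph{relative} loss, even when the angles involved are arbitrarily small.

We use these lemmas to round a linear relaxation with local constraints. Relaxations of this kind, handled by color coding~\cite{ayz} and the round-or-cut method~\cite{cflp}, are used for general set packing by Hajiaghayi and Mittal~\cite{hm}. Separating weight classes by gaps is also a known device~\cite{gp,hm}. Our first lemma builds on ring separators~\cite{hpm} and approximate Voronoi diagrams~\cite{am}. The second uses bases of maximum volume~\cite{ak}, and may be viewed as a multidimensional analogue of linear grouping in bin packing~\cite{fl}.

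\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} contains definitions, an overview, and the two lemmas, which are proved in the appendices. Section~\ref{sec:main} gives the algorithm for arbitrary weights. Sections~\ref{sec:max} and~\ref{sec:min} apply it to qualities and errors, and Section~\ref{sec:hard} proves the lower bounds.

\section{Preliminaries and Notation}
\label{sec:prelim}
A \emph{tuple} $e=(t;c_1,\dots,c_k)$ consists of a target and $k$ distinct cameras. It has $r=k+1$ points. An \emph{assignment} is a set of pairwise disjoint tuples, and it is \emph{complete} if it contains every target. We write $|\cdot|$ for the Euclidean norm and $\ang(ptq)\in[0,\pi]$ for the angle at $t$.

Fix integers $D\ge1$ and $a\ge0$. Like $d$ and $k$, they are treated as constants. A \emph{score} is specified by a vector $\phi(c)\in\Q^D$ for each camera and a rational $k$-linear form $\Lambda_t$ on $\Q^D$ for each target. Its value is
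\begin{equation}
\label{eq:score}
f(t;c_1,\dots,c_k)=\frac{|\Lambda_t(\phi(c_1),\dots,\phi(c_k))|}{\prod_{i=1}^k|c_i-t|^{2a}} .
\end{equation}
The formula makes sense even if cameras are repeated. By letting $\phi(c)$ list monomials, we can put in the numerator any polynomial of bounded degree in the camera coordinates and a bounded number of other camera attributes. Its coefficients may depend arbitrarily on the target.

For example, let $k=2$, $u=c_1-t$ and $v=c_2-t$. Then
\[
\sin^2\theta=\frac{|u|^2|v|^2-(u\cdot v)^2}{|u|^2|v|^2}
\qquad\text{and}\qquad
\Big(\frac{\sin\theta}{d_1d_2}\Big)^2=\frac{|u|^2|v|^2-(u\cdot v)^2}{|u|^4|v|^4}
\]
are scores. So is the inverse square $|c_1-c_2|^2/Z_t^2$ of the aspect ratio, where $Z_t>0$ is the depth of $t$. For general $k$, put $v_i=c_i-t$. The Fisher information matrix of $k$ bearing measurements with noise variances $\sigma_{c_i}^2$ is $\sum_i\sigma_{c_i}^{-2}(|v_i|^2I-v_iv_i^{\mathsf T})/|v_i|^4$. Its determinant is a score with $a=2d$.

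Given a score $f$, we call $e'=(t;c'_1,\dots,c'_k)$ an \emph{$\eps$-copy} of $e=(t;c_1,\dots,c_k)$ if
\[
\ang(c_i\,t\,c'_i)\le\eps\ \text{ for all } i,\qquad\text{and}\qquad f(e')\ge(1-\eps)f(e).
\]
Suppose the tuples have weights $w(e)\ge0$. An \emph{$\eps$-solution} is an assignment in which each tuple is presented as an $\eps$-copy of some tuple, its \emph{original}. Originals may share cameras. The \emph{value} of an $\eps$-solution is the total weight of its originals.

Here is an overview of the algorithm. Starting from a fractional assignment, we find a fine and a coarse partition of space. Almost every relevant camera lies either in the same fine region as its target, or in a different coarse region. Conflicts over cameras of the first kind are resolved exactly, one fine region at a time. Cameras of the second kind are drawn from large classes, in which random demand rarely exceeds supply by much. A final round of exchanges restores the scores.

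Let $0<\eta\le1/2$, with $1/\eta$ an integer. A \emph{group} is a nonempty finite set $A$ of points together with a \emph{center} $z_A\notin A$. It is \emph{simple from} a point $t\notin A$ if one of the following holds:
\begin{description}
\item[(far)] $\diam A\le\eta\dist(t,A)$;
\item[(central)] $|t-z_A|\le\eta\dist(z_A,A)$, and $\ang(c\,z_A\,c')\le\eta$ for all $c,c'\in A$.
\end{description}
Both properties pass to nonempty subsets with the same center. The second case is needed for inputs such as points in geometric progression along a ray.

\begin{lemma}
\label{lem:partition}
There is a computable function $K(\eta,\delta)$ with the following property. Let $H\subset\Q^d$ be finite, and let $\delta_0,\dots,\delta_J\in(0,1)$ be rationals with $\delta_{j+1}\le\delta_j/2$. There are partitions $\Pi_0,\dots,\Pi_J$ of $\R^d$ into regions, each refining the next, and for each $j$ a family $\mathcal A_j$ of disjoint groups contained in $H$, such that:
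\begin{enumerate}
\item[(a)] every region of $\Pi_j$ contains at most $K(\eta,\delta_j)$ points of $H$;
\item[(b)] $|\mathcal A_j|\le2\delta_j|H|$;
\item[(c)] if $c\in H$ and $t\in\R^d$ lie in different regions of $\Pi_j$, then $c$ belongs to a group of $\mathcal A_j$ that is simple from $t$.
\end{enumerate}
The groups, and the regions containing any given rational point, can be computed in polynomial time, up to a factor depending only on $\eta,\delta_0,\dots,\delta_J$.
\end{lemma}

\begin{lemma}
\label{lem:exchange}
There is a computable $\Gamma=\Gamma(\eta)$ such that any finite set $A$ with a map $\psi:A\to\Q^{2D}$ can be partitioned, in polynomial time, into at most $\Gamma$ classes with the following property. Let $Q$ be any set of requests, where request $q$ has an element $c_q\in A$, a linear form $\ell_q$, and an element $g(q)$ in the class of $c_q$. Suppose that $g$ is injective, and that no element equals $c_q$ for more than $1/\eta$ requests. Then all but at most $2\eta|A|$ of the requests can be given distinct elements $c'_q\in g(Q)$ with
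\begin{equation}
\label{eq:accept}
|\ell_q(\psi(c'_q))|\ge(1-\eta)\,|\ell_q(\psi(c_q))| .
\end{equation}
\end{lemma}

The classes are fixed before the linear forms are known. This will allow us to replace the cameras of a tuple one after another. For a group $A$ of cameras, we apply Lemma~\ref{lem:exchange} to the map
\[
\psi_A(c)=\big(\phi(c),\ \phi(c)/|c-z_A|^{2a}\big).
\]

\begin{lemma}
\label{lem:simple}
Let $A$ be a group of cameras that is simple from a target $t$. Then $\ang(c\,t\,c')\le5\eta$ for all $c,c'\in A$. Moreover, fix $t$ and all but one of the cameras in~(\ref{eq:score}), and write $f(c)$ for the score as a function of the remaining camera. There is a linear form $\ell$ such that, for all $c,c'\in A$,
\[
|\ell(\psi_A(c'))|\ge(1-\eta)|\ell(\psi_A(c))|\quad\text{implies}\quad f(c')\ge(1-\eta)^{4a+1}f(c).
\]
\end{lemma}

\begin{proof}
In the far case the angle is at most $\arcsin\eta\le2\eta$. In the central case the directions of $c-t$ and $c-z_A$ differ by at most $\arcsin\eta$, and likewise for $c'$, so the angle is at most $5\eta$.

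The numerator of $f(c)$ is $|\ell_0(\phi(c))|$ for a linear form $\ell_0$. In the far case let $\ell$ apply $\ell_0$ to the first half of $\psi_A$, and put $\xi(c)=|c-t|/\dist(t,A)$. In the central case use the second half, and put $\xi(c)=|c-t|/|c-z_A|$. Either way $1-\eta\le\xi(c)\le1+\eta$ on $A$, and $f(c)$ is a fixed positive multiple of $|\ell(\psi_A(c))|/\xi(c)^{2a}$. The claim follows from $(1-\eta)/(1+\eta)\ge(1-\eta)^2$.
\end{proof}

\section{Maximizing the Sum of Arbitrary Weights}
\label{sec:main}
Fix a score $f$. Our aim is an $\eps$-solution whose value is nearly the maximum weight of an assignment. We may assume that $1/\eps$ is an integer and that $\eps\le1/4$. We first consider a nonempty set $E$ of tuples with rational weights in $[\rho,1]$, where $\rho=\eps^{1/\eps}$. This restriction is removed at the end of the section.

For a vector $x\in\Q_{\ge0}^E$, the \emph{load} of a point $p$ is $x(p)=\sum_{e\ni p}x_e$. Let $P$ be the convex hull of the indicator vectors of the assignments contained in $E$. Given $x$ with all loads at most $1$, the procedure below returns either an inequality separating $x$ from $P$, or an $\eps$-solution of value at least $(1-\eps)\,w\cdot x$. Its parameters are
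\[
\gamma=\frac{\eps\rho}{3r^2},\qquad
\frac1\eta=\Big\lceil\max\Big\{\frac1{\gamma^2},\frac{5k(a+1)}{\eps}\Big\}\Big\rceil,\qquad
J=\Big\lceil\frac k\gamma\Big\rceil,
\]
\begin{equation}
\label{eq:delta}
\delta_0=\frac12,\qquad K_j=K(\eta,\delta_j),\qquad
\delta_{j+1}=\min\Big\{\frac{\delta_j}2,\frac{\gamma^4}{2k\Gamma K_j}\Big\}.
\end{equation}
They depend only on $\eps$. We write $m=\sum_ex_e$, so the loads add up to $rm$.

\paragraph{The Algorithm.}
\begin{enumerate}
\item Call a camera or target \emph{heavy} if its load is at least $\gamma$, and \emph{light} otherwise. Apply Lemma~\ref{lem:partition} to the set $H$ of heavy points.

\item A tuple is \emph{$j$-critical} if its target and one of its heavy cameras lie in the same region of $\Pi_{j+1}$ but in different regions of $\Pi_j$. Choose $j\in\{0,\dots,J-1\}$ minimizing the sum of $x_e$ over the $j$-critical tuples. From now on, the \emph{groups} are those of $\mathcal A_{j+1}$, with targets removed and empty sets dropped. Split each group $A$ into classes by applying Lemma~\ref{lem:exchange} to $\psi_A$.

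\item For each region $X$ of $\Pi_j$ that meets $H$, the \emph{block} $E_X$ consists of the tuples of $E$ that have their target in $X$ and contain a point of $X\cap H$. Find a probability distribution on the assignments contained in $E_X$ under which each $e\in E_X$ has probability $x_e$. If there is none, return a separating inequality. Every tuple $e$ that lies in no $E_X$ forms a block by itself, and is taken with probability $x_e$.

\item Select one assignment from the distribution of each block, by the rule in the paragraph ``Fixing $S$'' below. Let $S$ be their union, and let $N_p$ be the number of tuples of $S$ containing the point $p$.

\item Discard every tuple of $S$ that is $j$-critical, or contains a light point $p$ with $N_p\ge2$, or contains a heavy point $p$ with $N_p>1/\eta$. Then, for each class $B$, discard tuples meeting $B$ until cameras of $B$ occur at most $|B|$ times in total.

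\item An occurrence of a heavy camera in a surviving tuple is \emph{local} if the camera and the target lie in the same region of $\Pi_j$. Otherwise it is a \emph{request}. Give each request $q$, with camera $c_q$, a \emph{stand-in} $g(q)$ in the class of $c_q$. Choose the stand-ins to be distinct, and different from all cameras that have a local occurrence.

\item For $i=1,\dots,k$ in turn, and for each group $A$, let $Q$ be the set of requests for cameras of $A$ in position $i$ of the surviving tuples. Join $q\in Q$ to $c'\in g(Q)$ if substituting $c'$ for $c_q$ leaves the tuple with at least $(1-\eta)^{4a+1}$ times its current score. Compute a maximum matching of this bipartite graph. Make the matched substitutions, and discard the tuples of unmatched requests.

\item Return the surviving tuples. The original of each is the tuple of $S$ from which it came.
\end{enumerate}
During Step 7 a tuple may temporarily contain a camera twice. Its score is still defined by~(\ref{eq:score}).

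\paragraph{Running Time.}
Apart from Step 4, which is treated below, only Step 3 needs comment. Let $P_X$ be the convex hull of the assignments contained in $E_X$. Each such assignment has at most $K_j$ tuples, since each tuple uses a point of $X\cap H$. We can therefore maximize any linear function over $P_X$ in time $2^{O(K_j)}N^{O(1)}$ by color coding~\cite{ayz}. Indeed, in that time one can construct a family of colorings of the points with $rK_j$ colors such that every set of at most $rK_j$ points gets distinct colors in one of them. For each coloring, dynamic programming over sets of colors finds the best assignment that uses no color twice.

Given linear optimization over a rational polytope, polynomially many calls suffice either to separate a given rational point from it or to write the point as a convex combination of vertices~\cite[Chapter 6]{gls}. We apply this to $P_X$ and the restriction of $x$ to $E_X$. An inequality valid for $P_X$ is valid for $P$, because a subset of an assignment is an assignment. Thus Step 3 is efficient, and each distribution it finds has polynomial support.

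\paragraph{Feasibility.}
After Step 5 no tuple is $j$-critical. So the camera of a request and its target lie in different regions of $\Pi_{j+1}$. By Lemma~\ref{lem:partition}(c), the camera belongs to a group, and that group is simple from the target.

Two tuples with the same heavy target belong to the same block. So do two tuples with a local occurrence of the same camera. In neither case can both be in $S$. A light point lies in at most one tuple after Step 5. A class $B$ has at most $|B|$ local occurrences and requests together, so Step 6 is possible. Step 7 only redistributes stand-ins, using each at most once. The output is therefore an assignment. It uses only points that lie in tuples of $E$, since stand-ins are heavy.

Each camera of an original is either kept or replaced by a member of a group that is simple from the target. By Lemma~\ref{lem:simple}, its line of sight turns by at most $5\eta\le\eps$. The final score is at least $(1-\eta)^{k(4a+1)}\ge1-\eps$ times the original one. Hence the output is an $\eps$-solution.

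\paragraph{Fixing $S$.}
For a class $B$ let $N_B=\sum_{c\in B}N_c$ and $\mu_B=\sum_{c\in B}x(c)\le|B|$. Let $\mathrm{crit}(S)$ be the number of $j$-critical tuples in $S$. We claim that Step 5 discards at most
\[
L(S)=\mathrm{crit}(S)+\sum_{p\notin H}N_p(N_p-1)+\eta\sum_{p\in H}N_p(N_p-1)
+\sum_B\Big(\gamma^2|B|+\frac{(N_B-\mu_B)^2}{\gamma^2|B|}\Big)
\]
tuples. A point $p$ that causes discards accounts for $N_p$ of them. It has $N_p-1\ge1$ if it is light, and $N_p-1\ge1/\eta$ if it is heavy. A class $B$ accounts for at most $\max\{0,N_B-|B|\}\le|N_B-\mu_B|$ discards, and $|y|\le\sigma+y^2/\sigma$ for every $\sigma>0$. This proves the claim.

Suppose that the blocks choose their assignments independently at random. Then $\Ex\,w(S)=w\cdot x$. We bound the terms of $\Ex\,L(S)$, using $|H|\le rm/\gamma$.

Since the partitions are nested, a target and a camera make a tuple $j$-critical for at most one $j$. So each tuple is $j$-critical for at most $k$ values of $j$, and the choice in Step 2 gives $\Ex\,\mathrm{crit}(S)\le km/J\le\gamma m$.

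Two distinct tuples containing $p$ are never chosen together if they are in the same block, and are chosen independently otherwise. Hence $\Ex\,N_p(N_p-1)\le x(p)^2$. We have $x(p)<\gamma$ for light points, while for heavy points $x(p)\le1$ and $\eta\le\gamma$. The two sums over points thus have total expectation at most $\gamma\sum_px(p)=r\gamma m$.

Finally, $N_B$ has mean $\mu_B$ and is a sum of independent variables in $[0,kK_j]$, one for each block. Its variance is at most $kK_j\mu_B\le kK_j|B|$. There are at most $2\Gamma\delta_{j+1}|H|$ classes. By~(\ref{eq:delta}), the sum over classes has expectation at most
\[
\gamma^2|H|+2\Gamma\delta_{j+1}|H|\cdot\frac{kK_j}{\gamma^2}\le2\gamma^2|H|\le2r\gamma m .
\]

Altogether $\Ex\,L(S)\le(1+3r)\gamma m$. Now $w(S)-L(S)$ is a quadratic polynomial in the indicators of the tuples. Its expectation can be computed in polynomial time after fixing the choices of any set of blocks. In Step 4 we fix the blocks one at a time, never letting this conditional expectation decrease. The resulting $S$ satisfies
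\begin{equation}
\label{eq:S}
w(S)-L(S)\ge w\cdot x-(1+3r)\gamma m .
\end{equation}

\paragraph{Approximation Factor.}
Consider one position $i$ and one group $A$ in Step 7. Lemma~\ref{lem:simple} gives each request $q\in Q$ a linear form $\ell_q$, determined by the target and the other current cameras of its tuple. Every $c'_q\in g(Q)$ satisfying~(\ref{eq:accept}) is joined to $q$. By Step 5, no camera is requested more than $1/\eta$ times. So Lemma~\ref{lem:exchange} applies, and at most $2\eta|A|$ requests are unmatched. In all, Step 7 discards at most $2k\eta|H|\le2kr\gamma m$ tuples.

Each tuple weighs at most $1$, and $w\cdot x\ge\rho m$. By~(\ref{eq:S}), the value of the output is at least
\[
w\cdot x-(1+3r+2kr)\gamma m\ \ge\ w\cdot x-3r^2\gamma m\ \ge\ (1-\eps)\,w\cdot x .
\]

\paragraph{Fixing $x$.}
Let $\OPT_E\in[\rho,n]$ be the maximum weight of an assignment in $E$, and let $x^*$ be the indicator vector of such an assignment. For each multiple $v$ of $\eps\rho$ in $[0,n]$, run the ellipsoid method~\cite[Chapter 3]{gls} on $P_v=\{x\in P:w\cdot x\ge v\}$. If the current point $x$ violates nonnegativity, a load bound, or $w\cdot x\ge v$, use that inequality as the cut. Otherwise call the procedure above. It supplies either a valid cut or an $\eps$-solution of value at least $(1-\eps)v$, in which case we stop. We also stop once the volume of the ellipsoid falls below $\eps^{|E|}/|E|!$, which takes polynomially many iterations.

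One of the values tried satisfies $(1-2\eps)\OPT_E\le v\le(1-\eps)\OPT_E$. Since $P$ contains the origin and the unit vectors, $P_v$ then contains the simplex
\[
(1-\eps)x^*+\eps\,\Big\{y\ge0:\sum_ey_e\le1\Big\},
\]
whose volume is $\eps^{|E|}/|E|!$. This run must therefore end with a solution. The best solution found has value at least $(1-3\eps)\OPT_E$.

\paragraph{Unrestricted Weights.}
Now let the weights be arbitrary nonnegative rationals, with maximum $W>0$, and let $\OPT$ be the maximum weight of an assignment. Ignore tuples of weight zero. A tuple has \emph{level} $l\ge0$ if its weight is in $(\eps^{l+1}W,\eps^lW]$. For each residue $s$ modulo $1/\eps$ we do the following, and we return the best result.

Delete the levels congruent to $s$. The remaining levels form runs of consecutive integers. Within a run, the weights can be scaled into $[\rho,1]$. A tuple in a later run weighs less than $\eps$ times any tuple in an earlier run. Process the nonempty runs from heaviest to lightest. For each, apply the preceding algorithm to those of its tuples that avoid all points used so far. The union of the outputs is an $\eps$-solution. Let $V$ be its value.

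For some $s$, the deleted tuples of a fixed optimal assignment weigh at most $\eps\,\OPT$. Any other optimal tuple is available when its run is processed, unless it meets a tuple output for an earlier run. An output tuple blocks at most $r$ optimal tuples in this way, and each weighs less than $\eps$ times its original. Thus
\[
V\ge(1-3\eps)\big((1-\eps)\OPT-r\eps V\big),
\]
which gives $V\ge(1-(r+4)\eps)\OPT$. Rescaling $\eps$, we have proved the following.

\begin{theorem}
\label{thm:main}
Fix $d$, $k$, $D$ and $a$. Given targets and cameras at distinct rational points of $\R^d$, a score, arbitrary nonnegative rational weights on the tuples, and $0<\eps<1$, an efficient algorithm finds an $\eps$-solution whose value is at least $1-\eps$ times the maximum weight of an assignment.
\end{theorem}

\section{Maximizing the Sum of Angles and Other Qualities}
\label{sec:max}
Let $k=2$, and let each target $t$ have a concave function $q_t:[0,\pi]\to\R_{\ge0}$. The quality of a tuple is $q_t(\theta)$, where $\theta$ is its tracking angle. We assume that qualities can be computed to relative error $\eps$ in time polynomial in $N$ and $1/\eps$. This holds for $\theta$, $\sin\theta$ and $\min\{\theta,\pi-\theta\}=\pi/2-|\theta-\pi/2|$, also when they are multiplied by rational priorities of the targets.

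\paragraph{The Algorithm.}
Give each tuple a rational weight between $1-\eps$ times its quality and its quality. Apply Theorem~\ref{thm:main} with the score $\sin^2\theta$. Complete the resulting assignment arbitrarily, which cannot decrease its quality.

\paragraph{Approximation Factor.}
Let $\theta$ and $\theta'$ be the tracking angles of an original and its copy. Then $|\theta-\theta'|\le2\eps$ and $\sin\theta'\ge(1-\eps)\sin\theta$. Suppose that $\theta'<\theta$. If $\theta\ge1$, then $\theta-\theta'\le2\eps\theta$. If $\theta<1$, then since the cosine exceeds $1/2$ on $[0,1]$,
\[
\theta-\theta'\le2(\sin\theta-\sin\theta')\le2\eps\theta .
\]
In both cases, concavity and $q_t(0)\ge0$ give $q_t(\theta')\ge(\theta'/\theta)\,q_t(\theta)\ge(1-2\eps)q_t(\theta)$. If $\theta'>\theta$, apply the same argument to $\pi-\theta$ and $\pi-\theta'$. So the total quality is at least $(1-2\eps)(1-\eps)^2$ times the optimum.

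For any fixed $k$, the same algorithm handles a quality $f^\beta$, where $f$ is a score and $\beta>0$ is a fixed rational. We use $f$ as the score in Theorem~\ref{thm:main}, and a copy retains a factor $(1-\eps)^\beta$ of its original's quality by definition.

\begin{theorem}
\label{thm:max}
For targets and cameras at arbitrary distinct rational points in fixed dimension, there is an efficient algorithm that finds a complete assignment whose total quality is at least $1-\eps$ times the optimum, in each of the following cases.
\begin{enumerate}
\item[(a)] $k=2$, and the quality is a nonnegative concave function of the tracking angle, which may depend on the target and can be evaluated as above. This includes MAXSUMOFANGLES.
\item[(b)] $k$ is fixed, and the quality is a fixed positive rational power of a score with fixed $D$ and $a$. This includes $\sin\theta/(d_1d_2)$ and the determinant of the Fisher information.
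\end{enumerate}
\end{theorem}

\section{Minimizing the Sum of Errors}
\label{sec:min}
Let the error of a tuple be $\err(e)=f(e)^{-\beta}\in(0,\infty]$, for a score $f$ and a fixed rational $\beta>0$. The uncertainty, $1/\sin\theta$ and the aspect ratio have this form with $\beta=1/2$. Assume $\eps\le1/4$. Passing to an $\eps$-copy multiplies the error by at most $1+O(\eps)$.

\paragraph{The Algorithm.}
To count targets with error at most $\tau$, apply Theorem~\ref{thm:main} with weight $1$ on the tuples of error at most $\tau$ and weight $0$ on the others. Drop the output tuples whose originals have weight $0$.

To minimize the total error, first round the finite errors up to rationals, by a factor of at most $1+\eps$. Below, $\err$ and the optimum $\OPT$ over complete assignments refer to the rounded errors. Try each value $G=2^i\err(e)$ with $\err(e)$ finite and $0\le i\le\lceil\log_2n\rceil$. Put $b=G/(\eps n)$ and $w(e)=\max\{0,b-\err(e)\}$. Apply Theorem~\ref{thm:main} with accuracy $\eps^2$, and again drop the tuples whose originals have weight $0$. Among the results that omit at most $2\eps n$ targets, together with one arbitrary complete assignment, return the one of least total error.

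\paragraph{Approximation Ratio.}
The guarantee for counting is immediate. For the total error we may assume that $\OPT$ is finite. Then $\OPT$ lies between the largest error in an optimal assignment and $n$ times that error, so some $G$ satisfies $\OPT\le G\le2\,\OPT$. For this $G$, the optimal assignment has weight at least $nb-\OPT$. Suppose that the result has $n'$ tuples, whose originals have total error $V$. Then $n'b-V\ge(1-\eps^2)(nb-\OPT)$, and so
\[
V+(n-n')\,b\le\OPT+\eps^2nb=\OPT+\eps G .
\]
It follows that $V\le(1+2\eps)\OPT$ and $n-n'\le(1+\eps)G/b\le2\eps n$. Passing to the copies and rescaling $\eps$ gives the following.

\begin{theorem}
\label{thm:min}
Fix $d$, $k$, $D$, $a$ and $\beta$, and let the error be $f^{-\beta}$ for a score $f$. There are efficient algorithms that find:
\begin{enumerate}
\item[(a)] for a given rational $\tau>0$, an assignment with all errors at most $(1+\eps)\tau$ that serves at least $1-\eps$ times as many targets as any assignment with all errors at most $\tau$;
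\item[(b)] an assignment that serves at least $(1-\eps)n$ targets, and whose total error is at most $1+\eps$ times that of the best complete assignment.
\end{enumerate}
\end{theorem}

\section{Hardness of Approximation}
\label{sec:hard}
We reduce from Numerical Matching with Target Sums. The input consists of positive integers $a_i,b_i,s_i$, for $1\le i\le n$, with $\sum a_i+\sum b_i=\sum s_i$. The question is whether they can be arranged in $n$ disjoint triples $(a_i,b_j,s_l)$ with $a_i+b_j=s_l$. This is NP-complete even when all the numbers are less than an integer $M$ that is polynomial in $n$~\cite{gj}.

\paragraph{Sums of Angles.}
Put cameras at $(2a_i,1)$ and $(2b_j,-1)$, and targets at $(s_l,0)$. A tracking angle equals $\pi$ exactly when it uses one camera of each kind and $a_i+b_j=s_l$.

For right angles, whose NP-hardness is due to~\cite{gmsvw}, first add $M$ to every $a_i$ and $b_j$, and add $2M$ to every $s_l$. Put cameras at $(2a_i,0)$ and $(0,2b_j)$, and targets at $(s_l,s_l)$. For one camera of each kind, the vectors from the target have inner product $2s_l(s_l-a_i-b_j)$. For two cameras of the same kind the inner product is positive, because every $a_i$ and $b_j$ lies strictly between $0$ and $s_l$.

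In each construction, then, the answer is yes exactly when some complete assignment gives every target the ideal angle, which is $\pi$ for the objective $\theta$ and $\pi/2$ for $\sin\theta$ and $\min\{\theta,\pi-\theta\}$. The coordinates are polynomially bounded integers, so any other angle loses at least $1/\mathrm{poly}(n)$ in the objective. Every camera is at distance at least $1$ from every target. Coincident points can therefore be separated by perturbations of inverse polynomial size that preserve half of this gap. A fully polynomial scheme would detect the gap.

\paragraph{Sum of Uncertainties.}
Let $R=2^{n+8}n$. Make a camera with \emph{exponent} $a_i$ for each $i$, and one with exponent $M+2b_j$ for each $j$. A camera with exponent $u$ is placed at $(y,0)$ for some $y\in[R^u,2R^u)$. Target $l$ is placed at $(0,h)$ for some $h\in[R^{2s_l-2M},2R^{2s_l-2M})$. We choose distinct points with coordinates of polynomial bit length. Note that $h<1<y$.

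Suppose that target $l$ gets cameras at $y<y'$, with exponents $u\le u'$. Call $I=2u+u'-2s_l+2M$ the \emph{index} of this tuple. Computing the area of the triangle in two ways gives $d_1d_2\sin\theta=h(y'-y)$. The uncertainty is therefore
\[
\frac{(y^2+h^2)(y'^2+h^2)}{h(y'-y)}\ \ge\ \frac{y^2y'}h\ \ge\ \frac{R^I}2 .
\]
If $u<u'$, then $y\le y'/2$, and the uncertainty is at most $8y^2y'/h\le64R^I$.

A tuple with one camera of each kind has index $3M+2(a_i+b_j-s_l)$. So a yes-instance has a complete assignment of total uncertainty at most $64nR^{3M}$.

Conversely, the indices of any complete assignment add up to $3Mn+\sum u-\sum a_i$, where $\sum u$ is the sum of the smaller exponents of the pairs. The $a_i$ are the $n$ smallest exponents, and are strictly smaller than the others. Hence $\sum u\ge\sum a_i$, with equality only if every pair has one camera of each kind. If all indices are at most $3M$, it follows that all pairs are of this form and all indices equal $3M$, so the answer is yes. In a no-instance, therefore, some tuple has uncertainty at least $R^{3M+1}/2$. The ratio between the two cases is at least $R/(128n)>2^n$.

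\begin{theorem}
\label{thm:hard}
Assume $\mathrm P\ne\mathrm{NP}$, and consider complete assignments of $2n$ cameras to $n$ targets in the plane. There is no fully polynomial time approximation scheme for maximizing the sum of $\theta$, of $\sin\theta$, or of $\min\{\theta,\pi-\theta\}$. There is no polynomial time $2^n$-approximation for minimizing the sum of $d_1d_2/\sin\theta$, even when the cameras are collinear.
\end{theorem}

\begin{thebibliography}{99}
\small
\bibitem{ayz} N. Alon, R. Yuster, and U. Zwick. Color-coding. \emph{J. ACM}, 42(4):844--856, 1995.
\bibitem{ah} E. M. Arkin and R. Hassin. On local search for weighted $k$-set packing. In \emph{ESA}, pages 13--22, 1997.
\bibitem{am} S. Arya and T. Malamatos. Linear-size approximate Voronoi diagrams. In \emph{SODA}, 2002.
\bibitem{ak} B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. Syst. Sci.}, 74(1):97--114, 2008.
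\bibitem{cflp} R. D. Carr, L. K. Fleischer, V. J. Leung, and C. A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In \emph{SODA}, 2000.
\bibitem{ckw} A. \'Custi\'c, B. Klinz, and G. J. Woeginger. Geometric versions of the 3-dimensional assignment problem under general norms. arXiv:1409.0845, 2014.
\bibitem{cygan} M. Cygan. Improved approximation for 3-dimensional matching via bounded pathwidth local search. In \emph{FOCS}, 2013.
\bibitem{fl} W. Fernandez de la Vega and G. S. Lueker. Bin packing can be solved within $1+\eps$ in linear time. \emph{Combinatorica}, 1(4):349--355, 1981.
\bibitem{gj} M. R. Garey and D. S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.
\bibitem{gmsvw} B. Gfeller, M. Mihal\'ak, S. Suri, E. Vicari, and P. Widmayer. Angle optimization in target tracking. In \emph{SWAT}, pages 65--76, 2008.
\bibitem{gkkv} M. Gibson, G. Kanade, E. Krohn, and K. Varadarajan. Quasi-polynomial time approximation schemes for target tracking. arXiv:0907.1080, 2009.
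\bibitem{gls} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{gp} M. Gupta and R. Peng. Fully dynamic $(1+\eps)$-approximate matchings. In \emph{FOCS}, 2013.
\bibitem{hm} M. Hajiaghayi and D. Mittal. Settling the approximability of $k$-set packing, $k$-dimensional matching, and $k$-matroid intersection. arXiv:2612.07662, 2026.
\bibitem{hpm} S. Har-Peled and M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. \emph{SIAM J. Comput.}, 35(5):1148--1184, 2006.
\bibitem{haussler} D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. \emph{J. Combin. Theory Ser. A}, 69(2):217--232, 1995.
\bibitem{ikst} V. Isler, S. Khanna, J. R. Spletzer, and C. J. Taylor. Target tracking with distributed sensors: The focus of attention problem. \emph{Computer Vision and Image Understanding}, 100(1--2):225--247, 2005.
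\bibitem{wyy} C. Wang, D. Yu, and W. Yu. A $(3/2+\eps)$-approximation for weighted 3-set packing. arXiv:2611.28541, 2026.
\bibitem{zt} L. Zhou and P. Tokekar. Sensor assignment algorithms to improve observability while tracking targets. arXiv:1709.06428, 2017.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:partition}}
In this appendix, distances and diameters refer to the maximum norm $\|\cdot\|$, so a ball is a cube and all computations are rational. Put $\lambda=\eta/(10d)$. We first show how to form groups relative to a set of reference points. We then construct the regions and the reference points.

\paragraph{Forming Groups.}
Let $Z$ be finite and nonempty. We claim that any finite point set can be partitioned into $O(\lambda^{-4d}|Z|)$ sets $A$, each of one of two kinds.
\begin{description}
\item[Ball:] $\diam A\le\lambda\dist(A,Z)$.
\item[Ring:] There are $Y\subseteq Z$ and $z_A\in Y$ such that every $c\in A$ has $s=\dist(c,Z)>0$ and
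\begin{equation}
\label{eq:ring}
\|c-z_A\|\le2s,\qquad\diam Y\le\lambda s,\qquad\dist(z_A,Z\setminus Y)\ge2s/\lambda .
\end{equation}
\end{description}
The distance to the empty set is infinite.

Points that lie in $Z$ become singleton balls. For any other point $c$, let $s=\dist(c,Z)$, and let $Y(c)$ consist of the points of $Z$ within distance $4s/\lambda$ of $c$.

Suppose first that $\diam Y(c)\le\lambda s$. Since $Y(c)$ contains a nearest point to $c$, all its points are within $2s$ of $c$. So (\ref{eq:ring}) holds for $Y=Y(c)$ and any choice of $z_A\in Y$. We put points with the same $Y(c)$ in one ring. Each such set $Y$ has $\diam Y<\dist(Y,Z\setminus Y)$, and any two sets with this property are nested or disjoint. Otherwise there would be $y\in Y\cap Y'$, $p\in Y\setminus Y'$ and $p'\in Y'\setminus Y$, giving $\|y-p\|<\|y-p'\|<\|y-p\|$. Hence there are at most $2|Z|$ rings.

Suppose next that $\diam Y(c)>\lambda s$. Order $Z$ as $z_1,z_2,\dots$ by repeatedly choosing a point farthest from those already chosen. Let $\rho_i$ be the distance from $z_i$ to its predecessors, with $\rho_1=\infty$. These numbers are nonincreasing, and every point of $Z$ is within $\lambda s/2$ of some $z_i$ with $\rho_i>\lambda s/2$. Apply this to two points of $Y(c)$ that are more than $\lambda s$ apart. We get two distinct such points $z_i$, both within $5s/\lambda$ of $c$. The later one satisfies $\lambda s/2<\rho_i\le10s/\lambda$, and we assign $c$ to it. Every point assigned to $z_i$ then has
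\[
\|c-z_i\|\le10\rho_i/\lambda^2\qquad\text{and}\qquad\dist(c,Z)\ge\lambda\rho_i/10 .
\]
A grid of side $\lambda^2\rho_i/10$ divides these points into $O(\lambda^{-4d})$ balls. This proves the claim.

We further divide each ring according to the cell containing $(c-z_A)/\|c-z_A\|$ in a grid of side $\lambda$. The $O(\lambda^{-d})$ parts are still rings, and each subtends an angle of at most $\arcsin(\sqrt d\,\lambda)\le\eta$ at $z_A$. Each ball gets an arbitrary rational center outside it. We obtain at most $\Theta|Z|$ groups, for a computable $\Theta\ge1$ depending only on $\eta$.

\paragraph{Forming Regions.}
For $0<\delta<1$ put
\[
q=\lceil2\cdot5^d/\delta\rceil,\qquad b=\lceil8q/\lambda\rceil,\qquad
\kappa=\lceil2\Theta(b+1)^d/\delta\rceil,\qquad K(\eta,\delta)=5^d\kappa .
\]
We remove closed cubes from $\R^d$ one at a time, as long as at least $\kappa$ points of $H$ remain. Among all cubes that are centered at a remaining point and contain at least $\kappa$ remaining points, take one of least radius $R$. Since $\kappa\ge2$, we have $R>0$. The concentric cube of radius $2R$ is covered by $5^d$ cubes of diameter $4R/5$. By the choice of $R$, each of these has fewer than $\kappa$ remaining points.

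Divide the space between radii $R$ and $2R$ into $q$ disjoint shells of equal width. One of them has at most $5^d\kappa/q$ remaining points, which we call \emph{exceptional}. Remove the cube $U$ whose boundary runs through the middle of that shell. The part of $U$ not removed earlier is a new region. Every point of $H$ that remained before this step, other than the exceptional ones, is at distance at least $R/(2q)$ from the boundary of $U$.

Divide $U$ into $b^d$ equal cubes and call their $(b+1)^d$ vertices \emph{reference points}. Their spacing $g$ satisfies
\begin{equation}
\label{eq:spacing}
0<g\le4R/b\le\lambda R/(2q).
\end{equation}

When fewer than $\kappa$ points remain, the rest of space is the last region. Each region has at most $K(\eta,\delta)$ points of $H$, and at most $|H|/\kappa$ cubes are removed. So there are at most $\delta|H|/2$ exceptional points and at most $\delta|H|/(2\Theta)$ reference points.

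Carry out this construction separately for each of $\delta_0,\dots,\delta_J$. Let $\Pi_j$ be the common refinement of the partitions for $\delta_j,\dots,\delta_J$. The partitions $\Pi_j$ are nested, and (a) holds. Fix $j$, and let $Z$ be the set of all reference points for $\delta_j,\dots,\delta_J$. If $Z$ is empty, then $\Pi_j$ has a single region and we take $\mathcal A_j=\emptyset$. Otherwise, every point that is exceptional for one of $\delta_j,\dots,\delta_J$ becomes a singleton group, and the other points of $H$ are grouped relative to $Z$ as above. The number of groups is at most $\sum_{i\ge j}\delta_i|H|\le2\delta_j|H|$, which is (b). All of this can be done in the stated time.

\paragraph{Verifying (c).}
Let $c\in H$ and $t$ lie in different regions of $\Pi_j$, and let $A$ be the group of $c$. A singleton is in the far case, so assume that $c$ is not exceptional. One of the constructions for $\delta_j,\dots,\delta_J$ separates $c$ from $t$. Let $U$ be its first cube that contains either of them. Then $U$ contains exactly one, say $p\in\{c,t\}$, and $c$ had not been removed before $U$. The segment $ct$ meets the boundary of $U$, so $u=\|c-t\|\ge R/(2q)$. By~(\ref{eq:spacing}), $g\le\lambda u$.

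Choose reference points $z,z'$ of $U$ with $\|p-z\|\le g$ and $\|z-z'\|=g$. Both are within $u+2g\le1.2u$ of $c$. There are three cases.
\begin{enumerate}
\item $A$ is a ball. Then $\diam A\le\lambda\|c-z\|\le1.2\lambda u$.
\item $A$ is a ring, and one of $z,z'$ is not in $Y$. Let $\Delta=\dist(z_A,Z\setminus Y)$. By~(\ref{eq:ring}), all of $A$ is within $\lambda\Delta$ of $z_A$. Hence $\Delta\le\lambda\Delta+1.2u$, and $\diam A\le2\lambda\Delta\le3\lambda u$.
\item $A$ is a ring, and $z,z'\in Y$. Then $g\le\diam Y\le\lambda\dist(c,Z)$, so $\dist(c,Z)>g$, which forces $p=t$. For every $c'\in A$ we get
\[
\|t-z_A\|\le g+\diam Y\le2\diam Y\le2\lambda\dist(c',Z)\le2\lambda\|c'-z_A\| .
\]
\end{enumerate}
In the first two cases $\dist(t,A)\ge(1-3\lambda)u$, so $\diam A\le5\lambda\dist(t,A)$. Passing to the Euclidean norm increases these ratios by a factor of at most $\sqrt d$, and $5\sqrt d\,\lambda\le\eta$. Thus $A$ satisfies the far condition in the first two cases, and the central condition in the third. \qed

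\section{Proof of Lemma~\ref{lem:exchange}}
Put $D'=2D$ and
\[
\alpha=(2D'/\eta)^{D'},\qquad h=2\alpha/\eta,\qquad\zeta=\eta^2/(4h).
\]

\paragraph{Forming Classes.}
Let $\mathcal H$ be the family of all sets $\{c\in A:\ell(\psi(c))\ge\tau\}$, where $\ell$ is a linear form and $\tau$ is real. It has VC-dimension at most $D'+1$. It can be listed in polynomial time from an arrangement of $|A|$ hyperplanes in the space of pairs $(\ell,\tau)$. Greedily choose a maximal subfamily $\mathcal H_0$ in which any two sets differ in more than $\zeta|A|$ elements. Every set of $\mathcal H$ then differs from some set of $\mathcal H_0$ in at most $\zeta|A|$ elements.

Haussler's packing theorem~\cite{haussler} states that a family of subsets of $A$ with VC-dimension at most $v$, any two of which differ in at least $\zeta|A|$ elements, has at most $\mathrm e(v+1)(2\mathrm e/\zeta)^v$ members. So $|\mathcal H_0|$ is bounded in terms of $\eta$. Put two elements of $A$ in the same class if they belong to the same sets of $\mathcal H_0$. There are at most $2^{|\mathcal H_0|}$ classes, and this gives $\Gamma$.

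\paragraph{Covering Requests.}
Now let $Q$ be given. For $q\in Q$, let
\[
A_q=\{c\in A:|\ell_q(\psi(c))|\ge(1-\eta)|\ell_q(\psi(c_q))|\}
\]
be the set of elements acceptable to $q$. It contains $c_q$, and it is the union of two sets of $\mathcal H$. Draw an arc from $q$ to $q'\ne q$ whenever $c_{q'}\in A_q$.

We claim that a set $I$ of requests spanning no arc has at most $\alpha$ members. For such a set,
\begin{equation}
\label{eq:peak}
|\ell_q(\psi(c_{q'}))|\le|\ell_q(\psi(c_q))|\qquad\text{for all }q,q'\in I.
\end{equation}
Among the vectors $\psi(c_q)$ with $q\in I$, choose a basis of their span that has maximum volume. By Cramer's rule, all these vectors have coordinates in $[-1,1]$ with respect to that basis. If $|I|>\alpha$, there are distinct $q,q'\in I$ whose vectors differ by at most $\eta/D'$ in every coordinate. Applying~(\ref{eq:peak}) to the basis vectors gives
\[
|\ell_q(\psi(c_q))-\ell_q(\psi(c_{q'}))|\le\eta\,|\ell_q(\psi(c_q))| .
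\]
Then $c_{q'}\in A_q$, a contradiction. This proves the claim.

By Tur\'an's theorem, on any $s\ge1$ requests the underlying undirected graph has average degree at least $s/\alpha-1$. So one of them, say $q$, has arcs to at least $(s/\alpha-1)/2$ of the others. Counting $q$ itself, $A_q$ contains $c_{q'}$ for at least $s/(2\alpha)$ of the $s$ requests $q'$.

Let $Q'\subseteq Q$. Apply this observation up to $h$ times, each time to the requests of $Q'$ not yet covered. Since $(1-1/(2\alpha))^h\le\eta$, we obtain a union $A'$ of at most $h$ sets $A_q$, with $q\in Q'$, such that
\begin{equation}
\label{eq:cover}
|\{q\in Q':c_q\in A'\}|\ge(1-\eta)|Q'| .
\end{equation}

\paragraph{Verifying Hall's Condition.}
The set $A'$ is a union of at most $2h$ sets of $\mathcal H$. It therefore differs from some union of classes $A''$ in at most $2h\zeta|A|=\eta^2|A|/2$ elements. We now use, in order, that $g$ is injective, that $g(q)$ and $c_q$ share a class, and that no element is requested more than $1/\eta$ times:
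\begin{align*}
|g(Q)\cap A'|&\ge|\{q\in Q:g(q)\in A''\}|-\eta^2|A|/2\\
&=|\{q\in Q:c_q\in A''\}|-\eta^2|A|/2\\
&\ge|\{q\in Q:c_q\in A'\}|-\eta|A|/2-\eta^2|A|/2 .
\end{align*}
Since $g$ is injective, $|Q'|\le|A|$. So by~(\ref{eq:cover}), the last expression is at least $|Q'|-2\eta|A|$. Each element of $g(Q)\cap A'$ is acceptable to some request in $Q'$. Thus, in the bipartite graph that joins requests to their acceptable elements of $g(Q)$, every $Q'\subseteq Q$ has at least $|Q'|-2\eta|A|$ neighbors. The defect form of Hall's theorem gives a matching that misses at most $2\eta|A|$ requests. \qed

\end{document}
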